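# Temporal Variability with Split Implicit Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit online algorithms have regret $\mathcal O(V_T+1)$ on non-smooth losses with temporal variability $V_T$. This guarantee needs the exact implicit update of the whole loss. When the loss is a sum, such as a mini-batch or a loss plus a regularizer, one can usually compute only the updates of its pieces. We determine how much of the guarantee survives. With two pieces and one update of each per round, the minimax regret is $\Theta((V_TT)^{1/3})$ for $1\le V_T\le\sqrt T$, and it is $\Theta(\sqrt{\log T})$ when the loss never changes. More generally, we find the dimension-free minimax regret, up to absolute constants, for every number of pieces, number of updates per round, horizon and variability. We do so for both deterministic and randomized algorithms, whose rates differ. We also give a deterministic algorithm that adapts optimally to the unknown variability of the pieces and stores no past loss.

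## 1 Introduction

In online convex optimization, a learner picks $x_t$ in a convex set $V$ and then pays $\ell_t(x_t)$ for a convex loss $\ell_t$. Its regret against $u\in V$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$
For Lipschitz losses, Online Gradient Descent (OGD) has regret $\mathcal O(\sqrt T)$ [17]. An *implicit* update replaces the gradient step by the minimization of the loss plus a proximity term. Campolongo and Orabona [3] showed that such updates profit from a small *temporal variability*
$$V_T=\sum_{t=2}^T\max_{x\in V}\big(\ell_t(x)-\ell_{t-1}(x)\big).$$
Their algorithm AdaImplicit has regret $\mathcal O(\min\{V_T+1,\sqrt T\})$ without any smoothness.

Implicit updates, unlike gradients, do not add. The closed form for one hinge loss gives no closed form for an average of hinge losses. The cost of minimizing sums is in fact the reason given in [3] for setting aside Follow The Regularized Leader. But the same difficulty arises within a single round whenever $\ell_t$ is a sum. We therefore ask: *what is low temporal variability worth to a learner that can make implicit updates only on the pieces of the loss?*

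Suppose that each loss is the average of $m\ge2$ pieces and that the learner makes $km$ single-piece updates per round. Put $\kappa=k$ for deterministic algorithms and $\kappa=k\sqrt m$ for randomized ones. With unit Lipschitz constant and diameter, and a variability budget $W$ (defined in Section 3), we prove that the dimension-free minimax regret is
$$\Theta\left(\min\left\{\sqrt T,\ \ 1+W+\Big(\frac{WT}{\kappa^2}\Big)^{1/3}+\frac{\sqrt{\log (2T)}}{\kappa}\right\}\right).\tag{1}$$
Split updates thus beat $\sqrt T$ whenever $W=o(\sqrt T)$, as exact ones do. However, constant variability now costs $T^{1/3}$, already with two pieces. For $1\le W\le\sqrt T$, the $\mathcal O(W)$ regret of exact updates is attainable if and only if $\kappa=\Omega(\sqrt T/W)$.

Our first contribution (Sections 4 and 5) is an algorithm that attains (1). Our second (Section 6) is a deterministic version that knows neither the horizon nor the variability of the pieces. Our third (also Section 6) is the matching lower bound, which allows implicit updates with any mirror map on any past loss.

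## 2 Related Work

**Implicit updates.** Implicit online updates go back to Kivinen and Warmuth [12], and temporal variability to Besbes, Gur and Zeevi [2]. The bound of [3] was extended to dynamic regret and composite losses in [4], and to a generalized implicit Follow The Regularized Leader in [7]. These $V_T$ bounds all use an update on the entire loss, including its regularizer. Subgradients alone cannot replace that update: in high dimension they give regret $\Omega(\sqrt T)$ even on a fixed loss [13, Theorem 3.2.1]. Online ADMM [15] does split the loss, and its guarantee for general convex losses is $\mathcal O(\sqrt T)$. The inexact proximal method of [11] assumes a smooth, strongly convex loss. We know of no earlier bound below $\sqrt T$ for time-varying losses in our setting.

**Minimizing sums.** The closest work is that of Woodworth and Srebro [16], which builds on Arjevani and Shamir [1]. They show that minimizing one fixed average to a small accuracy $\varepsilon$ takes about $m/\varepsilon$ single-piece updates deterministically, and about $\sqrt m/\varepsilon$ with randomization. Restarting such a solver every $B$ rounds gives regret of order $BW+T/B$ for $m=2$, $k=1$. This does not improve on $\sqrt T$ when $W\ge1$.

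Our lower bound takes from [16] the chains of hidden directions and both ways of distributing a chain among the pieces. What is new is a chain that can be switched on by a change in the loss comparable to the error it causes *in one round*.

**Other tools.** The inner loop of our algorithm is a primal-dual splitting in the spirit of [5, 6, 10], analyzed with the optimistic gradient inequality of [8, 14]. Covering time by dyadic intervals is standard [9]. Tuning by the gap between the paid loss and the value of the implicit subproblem follows [3].

## 3 Definitions

Norms are Euclidean. The set $V\subset\mathbb R^d$ is non-empty, compact and convex, with diameter at most $D$. We write $\Pi_V$ for the projection onto $V$, and $\Pi_L$ for the projection onto the centered ball of radius $L$. The losses are fixed before the game and have the form
$$\ell_t=\frac1m\sum_{i=1}^m f_{t,i},$$
where each *piece* $f_{t,i}:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.

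After playing $x_t$, the learner may query any piece $f=f_{s,i}$ with $s\le t$ in two ways.

- An *implicit update* with center $z\in\mathbb R^d$ and step $\eta>0$ returns the minimizer $y$ of $f+\|\cdot-z\|^2/(2\eta)$ over $V$, together with $f(y)$.
- An *evaluation* at $x\in V$ returns $f(x)$ and the subgradient of least norm.

For an integer $k\ge1$, an algorithm is *$k$-limited* if, for every $t$, it makes at most $kmt$ implicit updates and $3mt$ evaluations before playing $x_{t+1}$.

Adding constants to the losses changes $V_T$ but not the regret. We therefore use the invariant form
$$W_T=V_T+\min_V\ell_1-\min_V\ell_T\ \ge 0 .$$
It differs by at most $LD$ from the quantity $\ell_1(x_1)-\ell_T(x_{T+1})+V_T$ in the bound of [3]. We define $W_T'$ in the same way, with $V_T$ replaced by the average of the temporal variabilities of the $m$ sequences $(f_{t,i})_t$. Then $W_T\le W'_T$, with equality if only one piece varies. Finally, let
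$$\Psi_\kappa(W)=LD+W+\Big(\frac{L^2D^2WT}{\kappa^2}\Big)^{1/3}+\frac{LD\sqrt{\log_2(2T)}}{\kappa}.$$
The precise form of (1) is that the minimax regret of $k$-limited algorithms is $\Theta(\min\{LD\sqrt T,\Psi_\kappa(W)\})$, under either of the constraints $W_T\le W$ and $W'_T\le W$.

An interval of rounds is *dyadic* if it has the form $(q2^r,(q+1)2^r]$ for integers $q,r\ge0$.

## 4 Online Learning with Split Implicit Updates

The algorithm keeps a common point $z$ and a price vector $p_i$ for each piece. Each piece responds to $z$ with an implicit update, and its price moves to penalize its disagreement with $z$. For an interval $I$, let $\bar z_I$ be the average of all points $z$ computed during the rounds in $I$.

> **Algorithm 1: SplitImplicit**
>
> **Require:** $\Lambda>0$, $x_1\in V$, and $b=m$ (deterministic) or $b=1$ (randomized).
>
> Set $K=km/b$, $\eta=D^2/(2K\Lambda)$, $w=x_1$ and $p_1=\dots=p_m=0$. For $t=1,2,\dots$:
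>
> 1. Play $x_t$.
> 2. Repeat $K$ times:
>    - Set $\bar p=\frac1m\sum_ip_i$ and $z=\Pi_V(w-\eta\bar p)$.
>    - Draw a uniformly random set $S\subseteq\{1,\dots,m\}$ of size $b$.
>    - For $i\in S$, compute $y_i=\arg\min_{y\in V}\ f_{t,i}(y)+\langle p_i,z-y\rangle+\frac1{2\eta}\|z-y\|^2$ and set $e_i=z-y_i$.
>    - Update $w\leftarrow\Pi_V\big(w-\eta\bar p-\frac1b\sum_{i\in S}e_i\big)$, and $p_i\leftarrow\Pi_L\big(p_i+\frac{e_i}{2\eta}\big)$ for $i\in S$.
> 3. Let $x_{t+1}$ minimize $\ell_t$ among $x_t$ and the points $\bar z_I$ with $I$ dyadic and ending at $t$.

Each $y_i$ is one implicit update, with center $z+\eta p_i$. At most $2t$ dyadic intervals end by round $t$, so the algorithm is $k$-limited. It stores $\mathcal O(m+\log t)$ vectors and queries only the current loss. In both modes, $\kappa^2=k^2m/b$.

Number the inner steps by $j$, and let $z_j$ and $p_{j,i}$ be the point and prices used in step $j$. For the analysis, define $y_{j,i}$ and $e_{j,i}$ for *every* $i$, sampled or not. These are determined before $S_j$ is drawn. Let $A_{j,i}$ be the minimum value of the problem defining $y_{j,i}$, and put
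$$a_t=\frac1{Km}\sum_{j\text{ in round }t}\ \sum_{i=1}^mA_{j,i},\qquad \gamma=\frac{5L^2D^2}{2\kappa^2\Lambda}.$$
The following properties are proved in Appendix A.

**Proposition 4.1.** *For every interval $I$ and every $u\in V$,*
$$\mathbb E\sum_{s\in I}a_s\le\sum_{s\in I}\ell_s(u)+\Lambda.\tag{2}$$
*If $I$ ends at $t$, and $f_{t,i}\le f_{s,i}$ on $V$ for all $s\in I$ and all $i$, then also*
$$|I|\ \mathbb E\,\ell_t(\bar z_I)\le\mathbb E\sum_{s\in I}a_s+\gamma.\tag{3}$$

By (2), the values $a_t$ have regret at most $\Lambda$. By (3), a single point achieves them on an interval at a total cost $\gamma$, however long the interval is. That point is known only when the interval ends, and we will see that a delay of $B$ rounds costs about $BW$. Balancing $\Lambda+\gamma T/B+BW$ gives the cube root in (1).

## 5 Two Regret Bounds for SplitImplicit

Define $\delta_t=\ell_t(x_t)-a_t$. By (2), $\mathbb E R_T(u)\le\Lambda+\mathbb E\sum_t\delta_t$.

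**First regret: slowly varying pieces.**

**Theorem 5.1.** *If $W'_T\le W$ and $\Lambda\ge\Psi_\kappa(W)$, then Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\delta_t\le\Lambda+10\,\Psi_\kappa(W).$$
*In particular, $\Lambda=\Psi_\kappa(W)$ gives $\mathbb E R_T(u)\le12\,\Psi_\kappa(W)$ for all $u\in V$.*

*Proof.* Adding constants to the pieces does not change the iterates, the $\delta_t$, or $W'_T$. So we may assume $\max_V(f_{t,i}-f_{t-1,i})=0$ for all $i$ and $t\ge2$, and $\min_V\ell_1=0$. Then the pieces are non-increasing in $t$ on $V$, and $\ell_t\ge\min_V\ell_T=-W'_T\ge-W$ on $V$.

Let $h_0=\ell_1(x_1)$ and $h_t=\ell_t(x_{t+1})$. By step 3,
$$h_t\le\ell_t(x_t)\le h_{t-1},\qquad h_0\le LD,\qquad h_1\ge0,\qquad h_T\ge-W.$$

Fix a power of two $B\ge1$. Cut time at $0,1,2,4,\dots,B,2B,3B,\dots$, and call the resulting dyadic intervals *cells*. Their lengths are $1,1,2,4,\dots$ until they reach $B$. Partition $(0,T]$ into the cells it contains, followed by the dyadic intervals given by the binary expansion of the remaining length, longest first. None of the latter is longer than the last full cell. Call the parts $I_r=(t_{r-1},t_r]$, for $r=1,\dots,n$. Then
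$$n\le T/B+1+2\log_2T.$$

Write $H_r=h_{t_r}$. Step 3 and (3) give
$$|I_r|\,\mathbb E H_r\le\mathbb E\sum_{t\in I_r}a_t+\gamma.\tag{4}$$
Since $\ell_t(x_t)\le H_{r-1}$ for $t\in I_r$, it follows that
$$\mathbb E\sum_t\delta_t\le n\gamma+\mathbb E\sum_{r=1}^n|I_r|(H_{r-1}-H_r).$$

Let $J$ be the first index at which $|I_r|$ is largest. Replace $|I_r|$ by $|I_J|$ for $r>J$, which can only increase the last sum, and sum by parts:
$$\sum_{r=1}^n|I_r|(H_{r-1}-H_r)\le H_0+\sum_{r<J}\big(|I_{r+1}|-|I_r|\big)H_r-|I_J|H_n\le LD+\sum_{r<J}|I_r|H_r+BW.$$
The second inequality uses $|I_{r+1}|=2|I_r|$ for $2\le r<J$, and $H_1\ge0$ for the term $r=1$.

A minimizer $u_1$ of $\ell_1$ has $\ell_t(u_1)\le0$ for all $t$. Hence (4), and (2) with $u=u_1$, give $\mathbb E\sum_{r<J}|I_r|H_r\le\Lambda+n\gamma$. Altogether,
$$\mathbb E\sum_t\delta_t\le\Lambda+LD+BW+2n\gamma.\tag{5}$$

Let $X$ and $Y$ be the third and fourth terms of $\Psi_\kappa(W)$, so that $\Lambda\ge\max\{X,Y\}$. We have $4\gamma\log_2(2T)=10Y^2/\Lambda\le10Y$. If $W>0$, take the least power of two $B\ge\max\{1,X/W\}$. Then
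$$BW\le W+2X,\qquad \frac{2\gamma T}{B}=\frac{5X^3}{W\Lambda B}\le5X.$$
If $W=0$, take $B\ge T$, so that $n\le2\log_2(2T)$. In both cases, the right side of (5) is at most $\Lambda+LD+W+7X+10Y$. ∎

**Second regret: only the total loss varies slowly.** The pieces may change quickly while their average does not. Remembering one past loss suffices to handle this case. Take $B$ and the cells from the proof above, and let $s(t)$ be the first round of the cell containing $t$.

**Theorem 5.2.** *Assume $W_T\le W$. Run Algorithm 1 with $\Lambda=\Psi_\kappa(W)$, giving it in round $t$ the pieces of $\hat\ell_t=\ell_{s(t)}$. Then its regret on the true losses satisfies $\mathbb E R_T(u)\le15\,\Psi_\kappa(W)$ for all $u\in V$.*

*Proof.* Add constants so that $\max_V(\ell_t-\ell_{t-1})=0$ and $\min_V\ell_1=0$. On $V$, the losses $\hat\ell_t$ are then non-increasing and at least $-W$, and $\hat\ell_1=\ell_1$. Their pieces do not change within any $I_r$, so (3) applies to each $I_r$. The previous proof used nothing else. Since $\ell_t\le\hat\ell_t$ on $V$, we get
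$$\mathbb E\sum_t\ell_t(x_t)\le\mathbb E\sum_ta_t+11\Lambda.$$

Let $\mu_t=\min\{0,\ell_t(u)\}$. Apply (2) with comparator $u_1$ on the initial interval where $\hat\ell_t(u)>0$, and with comparator $u$ afterwards. This gives $\mathbb E\sum_ta_t\le2\Lambda+\sum_t\mu_{s(t)}$.

The sequence $\mu_t$ is non-increasing with values in $[-W,0]$, and cells have length at most $B$. Hence $\sum_t(\mu_{s(t)}-\mu_t)\le BW\le2\Lambda$. Finally, $\mu_t\le\ell_t(u)$. ∎

Running OGD instead when $\Psi_\kappa(W)>LD\sqrt T$ gives the upper bound in (1).

Theorem 5.2 also holds if each $y_i$ is computed over $\mathbb R^d$ rather than $V$. Indeed, Appendix A uses $y_i\in V$ only to compare $f_{t,i}$ with $f_{s,i}$, and these coincide within a cell. So unconstrained closed-form updates and separate projections onto $V$ are enough.

## 6 Adapting to the Variability, and Optimality

In the deterministic mode every $A_{j,i}$ is computed, so the learner observes $\delta_t$. The length $B$ in Theorem 5.1 occurs only in the analysis. Thus only $\Lambda$ needs tuning.

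> **Algorithm 2: AdaSplit**
>
> For epochs $r=0,1,2,\dots$, with $\Lambda_r=2^rLD$:
>
> 1. Run OGD with step $D/(2^rL)$ for $4^r$ rounds.
> 2. Run a fresh copy of Algorithm 1 with $b=m$ and $\Lambda=\Lambda_r$, until the sum of its $\delta_t$ exceeds $2\Lambda_r$.

**Theorem 6.1.** *Algorithm 2 is deterministic and $k$-limited. For all $T$ and all $u\in V$,*
$$R_T(u)\le300\min\big\{LD\sqrt T,\ \Psi_k(W'_T)\big\}.$$

*Proof.* The first stage of epoch $r$ has regret at most $\Lambda_r$, by the standard OGD bound $D^2/(2\eta)+\eta L^2n/2$ for $n$ rounds with step $\eta$. In the second stage, (3) with $I=\{t\}$ gives
$$\delta_t\le\ell_t(x_t)-\ell_t(\bar z_{\{t\}})+\gamma\le LD+\gamma\le3.5\Lambda_r.$$
So the $\delta_t$ of this stage sum to at most $5.5\Lambda_r$, and by (2) its regret is at most $6.5\Lambda_r$. If $q$ is the last epoch started, summing over epochs gives $R_T(u)\le15\Lambda_q$. This settles the case $q=0$.

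Otherwise epoch $q-1$ was completed. Its first stage shows that $\Lambda_{q-1}\le LD\sqrt T$. Suppose its second stage occupies rounds $s,\dots,t$. Under the normalization of Theorem 5.1, the value of $W'$ on these rounds is $\min_V\ell_s-\min_V\ell_t\le W'_T$. If we had $\Lambda_{q-1}\ge10\Psi_k(W'_T)$, that theorem would bound the monitored sum by $2\Lambda_{q-1}$, and the stage would not have ended. Hence $\Lambda_{q-1}<10\Psi_k(W'_T)$. The claim follows from $R_T(u)\le30\Lambda_{q-1}$. ∎

**Lower bound.** We allow the learner a stronger oracle. A *general query* names a revealed piece $f$ and a closed, strictly convex function $\phi$ that is finite somewhere on $V$. It returns $y=\arg\min_V(f+\phi)$, the value $f(y)$, and the set $\partial f(y)$. This covers implicit updates with any Bregman divergence. It also covers evaluations, by taking $\phi$ to be the indicator of a point. A $k$-limited algorithm makes at most $4kmt$ general queries before playing $x_{t+1}$.

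**Theorem 6.2.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $k,T\ge1$ and $W\ge0$. Let $V$ be a Euclidean ball of diameter $D$, whose dimension exceeds a fixed polynomial in $k,m,T$. Consider any algorithm that, for every $t$, makes at most $4kmt$ general queries before playing $x_{t+1}$. Then there are losses with $W_T\le W'_T\le W$ and a point $u\in V$ such that*
$$\mathbb E R_T(u)\ge c_0\min\big\{LD\sqrt T,\ \Psi_\kappa(W)\big\},$$
*where $\kappa=k$ if the algorithm is deterministic and $\kappa=k\sqrt m$ otherwise. These losses also satisfy $V_T=W_T$ and $\sum_t\sup_x|f_{t,i}(x)-f_{t-1,i}(x)|\le W$ for every $i$.*

The proof is in Appendix B. The pieces contain many hidden chains of constraints from the start. From time to time the adversary offers a small reward at the entrance of one chain. Collecting it requires discovering the whole chain, one link at a time, while offering it costs very little variability.

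## 7 Conclusions

Splitting the implicit update changes the optimal regret from $V_T$ to $(V_TT)^{1/3}$, and (1) states how additional updates and randomization close the gap. Our upper bounds are Euclidean, and our lower bound needs high dimension. The tuning of the randomized algorithm, and that of Theorem 5.2, uses $W$ and $T$. We do not know whether these two results can be made adaptive at only a constant-factor cost.

## Appendix A. Proof of Proposition 4.1

Sums over $j$ range over the $K|I|$ inner steps of $I$. We write $t(j)$ for the round of step $j$, and $w_j$ for the value of $w$ after that step.

**Proof of (2).** The optimality condition for $y_{j,i}$ gives
$$f_{t(j),i}(u)\ge f_{t(j),i}(y_{j,i})+\langle p_{j,i}+e_{j,i}/\eta,\ u-y_{j,i}\rangle.$$
Substituting $u-y_{j,i}=u-z_j+e_{j,i}$, we obtain
$$A_{j,i}-f_{t(j),i}(u)\le\langle p_{j,i}+e_{j,i}/\eta,\ z_j-u\rangle-\frac{\|e_{j,i}\|^2}{2\eta}.\tag{6}$$

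Let $\tilde e_j=\frac1b\sum_{i\in S_j}e_{j,i}$ and $g_j=\bar p_j+\tilde e_j/\eta$. The two projections onto $V$ and Young's inequality give
$$\begin{aligned}
2\eta\langle g_j,w_j-u\rangle&\le\|w_{j-1}-u\|^2-\|w_j-u\|^2-\|w_j-w_{j-1}\|^2,\\
2\eta\langle\bar p_j,z_j-w_j\rangle&\le\|w_j-w_{j-1}\|^2-\|z_j-w_j\|^2,\\
2\langle\tilde e_j,z_j-w_j\rangle&\le\|\tilde e_j\|^2+\|z_j-w_j\|^2.
\end{aligned}$$
Their sum is
$$2\eta\langle g_j,z_j-u\rangle-\|\tilde e_j\|^2\le\|w_{j-1}-u\|^2-\|w_j-u\|^2.$$

Given the past, $g_j$ has mean $\frac1m\sum_i(p_{j,i}+e_{j,i}/\eta)$, and $\|\tilde e_j\|^2$ has mean at most $\frac1m\sum_i\|e_{j,i}\|^2$. Average (6) over $i$, take expectations and sum over $j$. The total is at most $D^2/(2\eta)=K\Lambda$. Dividing by $K$ proves (2).

**Proof of (3).** Fix $i$ and omit it from the notation. If $i\in S_j$, the price update gives, for every $q$ with $\|q\|\le L$,
$$\langle q-p_j,e_j\rangle\le\eta\big(\|p_j-q\|^2-\|p_{j+1}-q\|^2\big)+\frac{\|e_j\|^2}{4\eta}.$$
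In the other steps the price does not move. Let $\chi_j=\frac mb\mathbf 1[i\in S_j]$. Summing over $j$ and maximizing over $q$ yields
$$L\Big\|\sum_j\chi_je_j\Big\|\le\sum_j\chi_j\Big(\langle p_j,e_j\rangle+\frac{\|e_j\|^2}{4\eta}\Big)+\frac{4\eta L^2m}b.$$

Given the past, $\chi_j$ has mean $1$ and variance at most $m/b$, while $p_j$ and $e_j$ are determined. By orthogonality of martingale increments,
$$L\,\mathbb E\Big\|\sum_j(1-\chi_j)e_j\Big\|\le L\Big(\frac mb\,\mathbb E\sum_j\|e_j\|^2\Big)^{1/2}\le\mathbb E\sum_j\frac{\|e_j\|^2}{4\eta}+\frac{\eta L^2m}b.$$

Lipschitz continuity, convexity and the hypothesis $f_t\le f_{t(j)}$ on $V$ give
$$K|I|\,f_t(\bar z_I)\le\sum_jf_{t(j)}(y_j)+L\Big\|\sum_je_j\Big\|.$$
Combining the last three displays,
$$K|I|\ \mathbb E f_t(\bar z_I)\le\mathbb E\sum_jA_j+\frac{5\eta L^2m}{b}.$$
Average over $i$ and divide by $K$. Since $5\eta L^2m/(bK)=\gamma$, this proves (3). ∎

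## Appendix B. Lower Bound

By translation and scaling, we take $V$ to be the unit ball and $L=1$. Fix an algorithm as in Theorem 6.2. Let $G=1$ if it is deterministic, and $G=\lfloor m/2\rfloor$ otherwise.

**Lemma B.1.** *Let $I_1,\dots,I_n$ be intervals in $\{1,\dots,T\}$, let $N_1,\dots,N_n$ be positive integers, and put*
$$\varepsilon_r=\frac1{2N_r\sqrt{Gn}}.$$
*For $t\in I_r$, let $Q_r(t)$ be the number of queries made between playing $x_{\min I_r}$ and playing $x_t$. Suppose $d$ exceeds a fixed polynomial in $k,m,T$ and $\sum_rN_r$. Then there are random pieces, independent of the algorithm's coins, with the following properties.*

1. *They are convex, $1$-Lipschitz and non-negative, and they all vanish at a common point $u\in V$.*
2. *For all $i$ and $t\ge2$, $\ \sup_x|f_{t,i}(x)-f_{t-1,i}(x)|\le\sum_r\varepsilon_r\,\big|\mathbf 1[t\in I_r]-\mathbf 1[t-1\in I_r]\big|$.*
3. *With probability at least $1/2$, we have $\ell_t(x_t)\ge\varepsilon_r/12$ for all $r$ and all $t\in I_r$ with $Q_r(t)\le mN_r/6$.*

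*Proof.* **The pieces.** Form $G$ groups of piece indices. In the deterministic case there is one group, containing all indices. In the randomized case the groups are disjoint pairs, and a leftover piece, if any, is zero.

For each group and each $r$, create a *chain* $c$ with
$$N_c=N_r,\qquad I_c=I_r,\qquad\alpha_c=\frac1{\sqrt{GnN_c}},\qquad\theta_c=\frac1{2\sqrt{N_c}}.$$
Thus $\theta_c\alpha_c=\varepsilon_r$. Let $\tau=\min_c\alpha_c/(6N_c)$.

Draw a uniformly random orthonormal system $(v_{c,l})$, with $1\le l\le N_c$. It has $M=G\sum_rN_r$ vectors. For $x\in\mathbb R^d$ and $\zeta\in\prod_c[0,\alpha_c]$, set $\xi_{c,0}=\zeta_c$ and $\xi_{c,l}=\langle v_{c,l},x\rangle$. The *link* $(c,l)$ has violation
$$\nu_{c,l}=(\xi_{c,l-1}-\xi_{c,l}-2\tau)_+ .$$
Index $i$ will own a set $\mathcal L_i$ of links from the chains of its group. Define
$$f_{t,i}(x)=\min_\zeta\Bigg[\sum_{c:\ (c,1)\in\mathcal L_i,\ t\in I_c}\theta_c(\alpha_c-\zeta_c)+\frac12\Big(\sum_{(c,l)\in\mathcal L_i}\nu_{c,l}^2\Big)^{1/2}\Bigg].\tag{7}$$

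The bracket is non-negative and jointly convex in $(x,\zeta)$. It is $1$-Lipschitz in $x$, because taking consecutive differences has operator norm at most $2$. It vanishes when $\zeta_c=\alpha_c$ for all $c$ and $x=u:=\sum_{c,l}\alpha_cv_{c,l}$, and $\|u\|=1$. This proves property 1. Each term of the first sum lies in $[0,\theta_c\alpha_c]$, and a group has one chain for each $r$. This proves property 2.

**A simulated run.** We define the sets $\mathcal L_i$ together with a simulated run of the algorithm. Chain $c$ is *open* once $x_{\min I_c}$ has been played. It has a counter $\rho_c\le N_c$, which is zero until it opens. The vectors $v_{c,l}$ with $l\le\rho_c$ are *exposed*.

- *Randomized case.* In each pair, one index owns the odd links and the other owns the even links. Before answering a query to index $i$, increase $\rho_c$ by one for every open chain with $(c,\rho_c+1)\in\mathcal L_i$.
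- *Deterministic case.* For each chain $c$, cut the queries made since it opened into consecutive batches of $\lfloor m/2\rfloor$. Link $(c,l)$ is owned by all indices not queried in batch $l$, which may be incomplete or empty when the run ends. After each completed batch, increase $\rho_c$ by one, up to $N_c$.

In both cases the following hold.

(a) Each link is owned by at least half of the indices of its group.

(b) When a query to index $i$ is answered, $(c,\rho_c+1)\notin\mathcal L_i$ for every open chain $c$.

(c) When $x_t$ is played with $t\in I_r$, the average over the groups of the counter of their $r$-th chain is at most $Q_r(t)/\lfloor m/2\rfloor\le3Q_r(t)/m$.

The simulation answers a query to $f_{s,i}$ using the function $\tilde f$ obtained from (7) by deleting all terms $\nu_{c,l}$ with $l>\rho_c$. A chain in the first sum of (7) is open, so by (b) it has $\rho_c\ge1$. Hence $\tilde f$ depends only on exposed vectors and on ownerships already decided.

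**The simulation agrees with the real run.** The simulated history, and the choice of the next vector to expose, are functions of the coins and the vectors exposed so far. Conditionally on these, each unexposed vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So if $y\in V$ is a simulated answer or play and $v$ is unexposed at that moment, the conditional mean of $\langle v,y\rangle^2$ is at most $1/(d-M)$.

There are at most $5kmT$ such points $y$. Take $d\ge M+10kmTM/\tau^2$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$|\langle v,y\rangle|<\tau\quad\text{for all such pairs }(v,y).\tag{8}$$

Assume (8), and consider a simulated answer $y$ to a query $(f_{s,i},\phi)$. The strict inequalities in (8) persist in a neighborhood of $y$. By (b), a deleted link in $\mathcal L_i$ is of one of two kinds.

- It joins two unexposed vectors. Then its violation is zero near $y$.
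- It is the first link of a chain $c$ that is not open. Then $\zeta_c$ occurs nowhere else in (7), and the choice $\zeta_c=0$ makes the violation zero near $y$.

Hence $f_{s,i}=\tilde f$ near $y$. So $y$ is a local minimizer of $f_{s,i}+\phi$ on $V$, and therefore its unique minimizer. The value and the subdifferential at $y$ also agree. By induction, the real and simulated runs coincide.

**The loss of the learner.** Let $t\in I_r$ and $Q_r(t)\le mN_r/6$. By (c), in at least half of the groups the $r$-th chain $c$ has $\rho_c<N_c$. These groups contain at least $m/3$ indices. Fix one of them. By (8), $\xi_{c,N_c}<\tau$ at $x=x_t$.

Let $\nu^*_{c,l}$ be the violations at $x_t$ when $\zeta_c=\alpha_c$. Telescoping gives
$$\sum_l\nu^*_{c,l}\ge\alpha_c-(2N_c+1)\tau\ge\alpha_c/2.$$
In (7), drop the other chains, apply Cauchy–Schwarz, and use $(\alpha_c-\zeta_c)+\nu_{c,1}\ge\nu^*_{c,1}$. This gives
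$$f_{t,i}(x_t)\ge\theta_c\sum_{l:\ (c,l)\in\mathcal L_i}\nu^*_{c,l}.$$
By (a), the average of $f_{t,i}(x_t)$ over the group is at least $\theta_c\alpha_c/4=\varepsilon_r/4$. All other pieces are non-negative, so $\ell_t(x_t)\ge\varepsilon_r/12$. ∎

**Proof of Theorem 6.2.** We give three random instances. In each, $\min_V\ell_t$ does not depend on $t$, and every piece has total absolute variation at most $W$. Hence $V_T=W_T\le W'_T\le W$. Put $\kappa_0=k\sqrt G$, so that $1\le\kappa_0\le\kappa$.

*The terms $1+W$.* Let $n=\min\{T,1+\lfloor W^2/4\rfloor\}$ and $C=[-n^{-1/2},n^{-1/2}]^n\times\{0\}\subseteq V$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. For $t\le n$, let every piece equal
$$\ell_t(x)=\min_{\zeta\in C}\ \big(\sigma_t\zeta_t+\|x-\zeta\|\big),$$
and keep the pieces of round $n$ afterwards. These functions are convex and $1$-Lipschitz. Their total variation is at most $2(n-1)/\sqrt n\le W$.

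The point $u=(-\sigma/\sqrt n,0)$ minimizes all of them, with value $-1/\sqrt n$. For $t\le n$, $\ell_t(x)$ is at least $\sigma_t$ times the $t$-th coordinate of $x$, and $x_t$ is independent of $\sigma_t$. So $\mathbb E\,\ell_t(x_t)\ge0$, and
$$\mathbb E R_T(u)\ge\sqrt n\ge\min\big\{\sqrt T,\ \max\{1,W/2\}\big\}.$$

*The cube root.* If $\kappa_0WT<1$ or $\kappa_0W>\sqrt T$, then $(WT/\kappa_0^2)^{1/3}\le1+W$, and the first instance covers this term. Otherwise $n=\lfloor(\kappa_0WT)^{2/3}\rfloor$ lies in $[1,T]$. Let $B=\lfloor T/n\rfloor\ge T/(2n)$. Apply Lemma B.1 with $I_r=((r-1)B,rB]$ and $N_r=48kB$, so that every $\varepsilon_r$ equals $\varepsilon=1/(96\kappa_0B\sqrt n)$. The variation of each piece is at most
$$2n\varepsilon\le\frac{n^{3/2}}{24\kappa_0T}\le W.$$

Since $\sum_rQ_r(rB)\le4kmnB$, at least $n/2$ of the intervals have $Q_r(rB)\le8kmB=mN_r/6$. The regret is always non-negative, and with probability at least $1/2$ it is at least
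$$\frac n2\cdot B\cdot\frac\varepsilon{12}=\frac{\sqrt n}{2304\,\kappa_0}=\Omega\Big(\big(WT/\kappa_0^2\big)^{1/3}\Big).$$

*The logarithm.* Let $n=\lfloor\log_2(T+1)\rfloor\ge\frac12\log_2(2T)$. Apply Lemma B.1 with $I_r=\{1,\dots,T\}$ and $N_r=24k2^r$. The pieces do not change over time. For $2^{r-1}\le t<2^r$ we have $Q_r(t)\le4km2^r=mN_r/6$. The regret is again non-negative, and with probability at least $1/2$ it is at least
$$\sum_{r=1}^n2^{r-1}\frac{\varepsilon_r}{12}=\frac{\sqrt n}{1152\,\kappa_0}.$$

Since $\kappa_0\le\kappa$, the largest of these expected regrets is $\Omega(\min\{\sqrt T,\Psi_\kappa(W)\})$. Each instance is independent of the algorithm's coins, so some fixed realization of it attains the bound. ∎
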